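# Weak Convergence without an Extragradient Step for Lipschitz Accretive Variational Inequalities in Real $L_p$, $1<p<\infty$, $p\ne2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be a sunny nonexpansive retract of a real $L_p$ space, $1<p<\infty$, $p\neq2$, and let $A:C\to L_p$ be Lipschitz and accretive. We prove that, if the associated variational inequality has a solution, then the projected forward iteration converges weakly to a solution whenever its steps are square summable but not summable. No inverse strong accretivity, compactness, regularization, or extragradient step is needed. The same statement is false for $p=2$. For suitable steps, the residual of the last iterate decays at a polynomial rate independent of the dimension. It follows that the Mann iteration with such steps converges weakly for every Lipschitz pseudocontractive self-mapping of $C$ that has a fixed point. An example in $\ell_p$ shows that constant steps can fail, however small they are.

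## 1. Introduction

Throughout, $E=L_p(\Omega,\mu)$, $1<p<\infty$, is a space of real functions on a $\sigma$-finite measure space. This includes $\ell_p$ and $\mathbb R^d$ with the $p$-norm. We use the generalized duality mapping

$$j(x):=|x|^{p-1}\operatorname{sgn}x\in L_{p'},\qquad p'=\frac p{p-1}.\tag{1}$$

Let $C\subseteq E$ be nonempty, closed, and convex. A mapping $A:C\to E$ is *accretive* if

$$\langle Ax-Ay,j(x-y)\rangle\ge0,\quad\forall x,y\in C.\tag{2}$$

Put $q=\min\{p,2\}$ and $j_q(x)=\|x\|^{q-p}j(x)$, with $j_q(0)=0$. We call $A$ *inverse strongly accretive* if, for some $\lambda>0$,

$$\langle Ax-Ay,j_q(x-y)\rangle\ge\lambda\|Ax-Ay\|^q,\quad\forall x,y\in C.\tag{3}$$

Such a mapping is Lipschitz and accretive. A mapping $T$ is *pseudocontractive* if $I-T$ satisfies (2), and *strictly pseudocontractive* if $I-T$ satisfies (3). Its fixed point set is written $F(T)$.

We write $VI(C,A)$ for the solution set of the variational inequality

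$$\text{find }z\in C\text{ such that }\langle Az,j(x-z)\rangle\ge0,\quad\forall x\in C.\tag{4}$$

When there is a sunny nonexpansive retraction $Q$ of $E$ onto $C$, the simplest method for (4) is the *forward iteration*

$$x_{n+1}=Q(x_n-\gamma_nAx_n),\quad n\ge0.\tag{5}$$

It fails already in the Euclidean plane. If $C=\mathbb R^2$ and $A$ is the rotation through a right angle, then the only solution is $0$, whereas $\|x_{n+1}\|\ge\|x_n\|$ for every choice of steps.

In 1976, Korpelevič [1] removed this obstacle in Euclidean spaces with the extragradient method

$$y_n=Q(x_n-\gamma Ax_n),\qquad x_{n+1}=Q(x_n-\gamma Ay_n).\tag{6}$$

Ishikawa [2] had used a similar second evaluation for Lipschitz pseudocontractions. In 2001, Chidume and Mutangadura [3] showed that the one-evaluation Mann iteration can fail for a Lipschitz pseudocontraction of the Euclidean disc.

In 2006, Aoyama et al. [4] proved weak convergence of a relaxed form of (5) in uniformly convex, 2-uniformly smooth spaces, under (3). In 2013, Zegeye and Shahzad [5] combined forward steps with anchoring. In uniformly convex, $q$-uniformly smooth spaces with a weakly sequentially continuous duality mapping, they obtained strong convergence to a solution of (4) that is also fixed by finitely many strict pseudocontractions. Their scheme has no step of the form (6). It too relies on (3), which makes $I-\gamma A$ nonexpansive for small $\gamma$.

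Other convergence theorems for forward steps add a regularizing term [6, 7], assume strong accretivity [8], or concern weighted $\ell_1$ and $\ell_\infty$ norms on $\mathbb R^d$ [9]. The counterexamples above, however, are Euclidean, and this suggests the following problem.

*Question.* In $L_p$ with $p\ne2$, can the forward iteration solve (4) when $A$ is only Lipschitz and accretive?

We answer this affirmatively. If (4) is solvable, $\sum\gamma_n=\infty$, and $\sum\gamma_n^2<\infty$, then (5) converges weakly to a solution (Theorem 10). Thus, among real $L_p$ spaces with $1<p<\infty$, only the Hilbert spaces admit a counterexample for these steps. The main work is a polynomial decay estimate for the corresponding evolution equation (Theorem 9). Theorem 14 shows that small constant steps do not suffice.

The closest earlier results concern finite dimensions or linear operators. Sine [10] and Lemmens and van Gaans [11] showed that bounded orbits of nonexpansive mappings approach periodic orbits in certain non-Euclidean finite-dimensional spaces, including $\ell_p^d$ with $p\ne2$. Glück [12] proved that eventually norm continuous linear contraction semigroups on real $L_p$ converge strongly when $p\notin\{1,2,\infty\}$.

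Neither compactness nor spectral theory is available for (4), and our argument runs as follows. The pointwise $p$-mean of approximate trajectories is again an approximate trajectory. For $p\neq2$ this mean is nonlinear, so it turns a persistent slow oscillation into a fast one. The Lipschitz condition rules out fast oscillations.

## 2. Preliminaries

A retraction $Q:E\to C$ is *sunny* if $Q(Qx+t(x-Qx))=Qx$ for $x\in E$ and $t\ge0$. Examples of sunny nonexpansive retracts are $E$ itself, obstacle sets $\{x:x\ge\varphi\}$, order intervals, and nonempty fixed point sets of nonexpansive self-mappings of $E$. Our standing hypothesis is the following.

**(H)** The set $C\subseteq E$ is closed and convex, $Q$ is a sunny nonexpansive retraction of $E$ onto $C$, the mapping $A:C\to E$ is accretive and $L$-Lipschitz with $L>0$, and $VI(C,A)\ne\emptyset$.

Put $\alpha:=\min\{1,p-1\}$. For $x\in C$, define the normal cone and the residual by

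$$N_C(x):=\{\nu\in E:\langle\nu,j(y-x)\rangle\le0,\ \forall y\in C\},\qquad r(x):=\|x-Q(x-L^{-1}Ax)\|.\tag{7}$$

The function $r$ is 3-Lipschitz. The first four lemmas are known.

**Lemma 1** (see, e.g., [13]). *For $\rho>0$ there are $K,c>0$, depending only on $p$ and $\rho$, such that, for $\|x\|,\|y\|\le\rho$,*

$$\|j(x)-j(y)\|_{p'}\le K\|x-y\|^\alpha,\qquad\Big\|\frac{x+y}2\Big\|^p\le\frac{\|x\|^p+\|y\|^p}2-c\|x-y\|^{\max\{p,2\}}.\tag{8}$$

**Lemma 2** (see [4]). *Under (H), $x-Qx\in N_C(Qx)$ for every $x\in E$, and $VI(C,A)=\{x\in C:r(x)=0\}$.*

The operator $B:=A+N_C$ is accretive, has domain $C$, and has zero set $VI(C,A)$. If $0<\gamma<1/L$ and $w\in E$, the contraction $x\mapsto Q(w-\gamma Ax)$ has a fixed point $x$, and Lemma 2 gives $w\in x+\gamma Bx$. Hence $B$ is $m$-accretive. Since $Ax\in Bx$ and $E$ is reflexive, the Crandall–Liggett theorem and Kobayashi's inequality take the following form.

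**Lemma 3** (see [14, 15]). *Under (H), the resolvents $R_\gamma=(I+\gamma B)^{-1}:E\to C$, $\gamma>0$, are nonexpansive. There is a semigroup of nonexpansive mappings $S(t):C\to C$, with common fixed point set $VI(C,A)$, such that for each $x\in C$:*

(i) *the curve $w(t)=S(t)x$ is $\|Ax\|$-Lipschitz, and $-w'(t)\in Bw(t)$ for almost every $t$;*

(ii) $\|R_{\gamma_n}\cdots R_{\gamma_1}x-S(\gamma_1+\dots+\gamma_n)x\|\le\|Ax\|(\gamma_1^2+\dots+\gamma_n^2)^{1/2}$.

**Lemma 4** (see [16–18]). *Let $T$ be a nonexpansive self-mapping of a bounded closed convex subset of $E$.*

(i) *If $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

(ii) *If $T^{n+1}x-T^nx\to0$, then $\{T^nx\}$ converges weakly.*

From now on, $K$ and $c$ denote positive constants that depend only on $p$ and may change from line to line. We call a problem satisfying (H) *normalized* if $L=1$, $0\in VI(C,A)$, and $\|A0\|\le1$. In that case $\|Ay\|\le1+\|y\|$ and $\|S(t)y\|\le\|y\|$.

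**Lemma 5.** *In a normalized problem, suppose that $y\pm d\in C$, $\|y\|,\|d\|\le3$, and $0<\tau\le1$. Then*

$$|\langle S(\tau)y-y+\tau Ay,j(d)\rangle|\le K\tau^{1+\alpha}.\tag{9}$$

*Proof.* Put $w(s)=S(s)y$ and $\nu(s)=-w'(s)-Aw(s)$. For almost every $s\in[0,\tau]$ we have $\nu(s)\in N_C(w(s))$, $\|\nu(s)\|\le8$, and $\|w(s)-y\|\le4\tau$. The two inequalities $\langle\nu(s),j(y\pm d-w(s))\rangle\le0$, together with (8), give $|\langle\nu(s),j(d)\rangle|\le K\tau^\alpha$. As $\|Aw(s)-Ay\|\le4\tau$, it follows that $|\langle w'(s)+Ay,j(d)\rangle|\le K\tau^\alpha$. Integration over $[0,\tau]$ gives (9). □

For real numbers $a_1,a_2,a_3$, the *$p$-mean* $m(a_1,a_2,a_3)$ is the unique minimizer of $b\mapsto\sum_i|b-a_i|^p$. It is continuous and symmetric, and it commutes with all affine maps of $\mathbb R$. Define

$$m_0:=m(1,1,0),\qquad\psi(y):=m(y+1,y-1,0)-m_0y.\tag{10}$$

The assumption $p\ne2$ enters our convergence proof only through the next lemma.

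**Lemma 6.** *If $p\ne2$, then $\psi\in L_p(\mathbb R)$, and there is $\rho_p>0$ such that*

$$\int_{-\rho_p}^{\rho_p}|\psi(y+\xi)-\psi(y)|^p\,dy\ge c\min\{1,|\xi|\}^p,\quad\forall\xi\in\mathbb R.\tag{11}$$

*Proof.* The number $m_0\in(0,1)$ solves $m_0^{p-1}=2(1-m_0)^{p-1}$. The function $\chi(\epsilon)=m(1+\epsilon,1-\epsilon,0)$ is even, and it is smooth near $0$ by the implicit function theorem. Therefore $\psi(y)=y(\chi(1/y)-\chi(0))=O(1/|y|)$ as $|y|\to\infty$, and $\psi\in L_p(\mathbb R)$.

Since $m(2,0,0)=2(1-m_0)$, we have $\psi(1)=2-3m_0$, which vanishes only for $p=2$. Hence $c_0:=\|\psi\|_{L_p(-1,1)}>0$. Choose $\rho\ge1$ such that $\|\psi(\cdot+\xi)\|_{L_p(-1,1)}\le c_0/2$ for $|\xi|\ge\rho$. Given $\xi\ne0$, let $k=\lceil\rho/|\xi|\rceil$. Then $(k-1)|\xi|<\rho$, and

$$\frac{c_0}2\le\|\psi(\cdot+k\xi)-\psi\|_{L_p(-1,1)}\le k\|\psi(\cdot+\xi)-\psi\|_{L_p(-\rho-1,\rho+1)}.$$

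As $k\le(\rho+1)/\min\{1,|\xi|\}$, we obtain (11) with $\rho_p=\rho+1$. □

We next regard a piece of trajectory as a single point of a larger space, as is done for evolution semigroups [19]. Fix a normalized problem and a number $\ell\ge2$. Give $\mathbb T=\mathbb R/\ell\mathbb Z$ its Lebesgue probability measure, and set

$$\mathcal E:=L_p(\mathbb T;E)=L_p(\mathbb T\times\Omega),\qquad\mathcal C:=\{f\in\mathcal E:f(t)\in C\text{ a.e.}\}.$$

Let $Q$ and $A$ act separately at each $t\in\mathbb T$. This gives a normalized problem in $\mathcal E$. Its resolvents act separately at each $t$, and by Lemma 3(ii) so does its semigroup, which we still denote by $S$.

The shifts $(\sigma_sf)(t)=f(t+s)$ are isometries that preserve $\mathcal C$ and commute with $S$. Define the *defect* of $f\in\mathcal C$ by

$$\operatorname{df}(f):=\sup_{0\le s\le1}\|S(s)f-\sigma_sf\|.\tag{12}$$

The defect is shift invariant, and $\operatorname{df}(0)=0$. No constant below depends on $\ell$.

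The next lemma applies a familiar idea about minimal points [20] to approximate fixed points. Its case of convex combinations goes back to Bruck [17].

**Lemma 7.** *Let $f_1,f_2,f_3\in\mathcal C$ have norms at most $3$ and defects at most $\delta$. Let $w_i\ge0$ with $\sum_iw_i=1$, and let $b$ be the minimizer over $\mathcal E$ of $\Phi(y)=\sum_iw_i\|y-f_i\|^p$. Then $b\in\mathcal C$ and $\operatorname{df}(b)\le K\delta^c$.*

*In particular, this holds for the pointwise mean $m(f_1,f_2,f_3)$ and for every convex combination of $f_1$ and $f_2$.*

*Proof.* The minimizer is unique and is computed pointwise, so $|b|\le\max_i|f_i|$. Since $\Phi(Qb)\le\Phi(b)$, we have $b=Qb\in\mathcal C$. All norms involved are bounded by an absolute constant, so we may assume $\delta\le1$.

For $s\in[0,1]$, the mapping $V=\sigma_{-s}S(s)$ is nonexpansive and $\|Vf_i-f_i\|\le\delta$. Thus $\|Vb-f_i\|\le\|b-f_i\|+\delta$, and $\Phi(Vb)\le\Phi(b)+K\delta$. By (8),

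$$\Phi(b)\le\Phi\Big(\frac{b+Vb}2\Big)\le\Phi(b)+K\delta-c\|Vb-b\|^{\max\{p,2\}},$$

which bounds the defect.

Equal weights give $m(f_1,f_2,f_3)$. Weights proportional to $(1-\lambda)^{p-1}$, $\lambda^{p-1}$, and $0$ give $(1-\lambda)f_1+\lambda f_2$. □

The last lemma shows that the difference of two approximate trajectories cannot oscillate quickly, even though $N_C$ is not Lipschitz.

**Lemma 8.** *Let $f,g\in\mathcal C$ have norms at most $3$ and defects at most $\delta>0$, and put $Z=f-g$. Then*

$$\|\sigma_hZ-Z\|\le h\|Z\|+K\delta^c,\quad0<h\le1.\tag{13}$$

*Proof.* We may assume $\delta\le1$. Put $Y=\sigma_hZ-Z$. For a positive integer $N$, let $\tau=h/N$ and $Y_i=\sigma_{-i\tau}Y$. Telescoping and shift invariance give

$$\|Y\|^p=\sum_{i=0}^{N-1}\langle\sigma_\tau Z-Z,j(Y_i)\rangle.\tag{14}$$

Fix $i$, and write $Y_i=f_1-f_2+f_3-f_4$, where each $f_k$ is a shift of $f$ or $g$. Set

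$$o=\frac{f_1+f_2+f_3+f_4}4,\qquad y=\frac{f+o}2,\qquad\tilde y=\frac{g+o}2.$$

Since $o\pm Y_i/4\in\mathcal C$, the four points $y\pm Y_i/8$ and $\tilde y\pm Y_i/8$ lie in $\mathcal C$. Three rounds of Lemma 7 bound the defects of $y$ and $\tilde y$ by a number $\delta'=K\delta^c$. Lemma 5, applied in $\mathcal E$ with $d=Y_i/8$, now yields

$$|\langle\sigma_\tau y-y+\tau Ay,j(Y_i)\rangle|\le K(\delta'+\tau^{1+\alpha}),$$

and the same estimate holds for $\tilde y$. We subtract the two estimates and use $y-\tilde y=Z/2$ and $\|Ay-A\tilde y\|\le\|Z\|/2$. This gives

$$\langle\sigma_\tau Z-Z,j(Y_i)\rangle\le\tau\|Z\|\|Y\|^{p-1}+K(\delta'+\tau^{1+\alpha}).$$

By (14),

$$(\|Y\|-h\|Z\|)\|Y\|^{p-1}\le K(N\delta'+N^{-\alpha}).$$

With $N=\lceil(\delta')^{-1/2}\rceil$, the right side is at most $K\delta^c$. If $\|Y\|>h\|Z\|$, the left side is at least $(\|Y\|-h\|Z\|)^p$. This proves (13). □

## 3. Main Results

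Assume (H). We study the forward iteration with relative errors,

$$x_0\in C,\qquad x_{n+1}=Q\big(x_n-\gamma_n(Ax_n+e_n)\big),\qquad\|e_n\|\le\beta_n\|Ax_n\|,\tag{15}$$

where $\gamma_n>0$ and $\beta_n\ge0$. The choice $e_n=0$ gives (5). We begin with the continuous-time problem.

**Theorem 9.** *Let $1<p<\infty$, $p\ne2$. There are $K>0$ and $\kappa\in(0,1]$, depending only on $p$, with the following property. If (H) holds, $x\in C$, $z\in VI(C,A)$, and $D=\|x-z\|+\|Az\|/L$, then*

$$\sup_{0\le s\le1/L}\|S(t+s)x-S(t)x\|+r(S(t)x)\le KD(Lt)^{-\kappa},\quad t>0.\tag{16}$$

*Moreover, $S(t)x$ converges weakly to a point of $VI(C,A)$ as $t\to\infty$.*

*Proof.* The case $D=0$ is trivial. Otherwise, replace $C$ by $(C-z)/D$, replace $A$ by $A(z+D\,\cdot)/(LD)$, and rescale time by $L$. The problem is then normalized, and $\|x\|\le1$. The left side of (16) is at most $4$, so it suffices to treat times $t=\ell$ larger than a constant depending on $p$.

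*Step 1: test functions.* Define $u\in\mathcal C$ by $u(t)=S(t)x$ for $0\le t<\ell$. Then $\|u\|\le1$. For $0\le s\le1$, the functions $S(s)u$ and $\sigma_su$ agree outside a set of times of measure at most $1/\ell$. Hence

$$\operatorname{df}(u)\le\delta:=2\ell^{-1/p},\qquad\|\sigma_su-u\|\le2s+\delta\quad(0\le s\le1).\tag{17}$$

Let $\Lambda\ge1$ be a parameter, and put

$$\eta=\Lambda^{-3},\qquad h=\Lambda^{-(p+3)/(p-1)}.\tag{18}$$

We take $\Lambda$ large enough that $h\Lambda\le1/4$ and $\eta\rho_p\le\Lambda$. Write $\sigma=\sigma_h$, and define real functions on $\mathbb T\times\Omega$ by

$$v=\frac{\sigma u-u}h,\qquad a=\frac vu,$$

with $a=0$ where $u=0$. For $s\in\mathbb R$, set $X_s=v-su$ and

$$Z_s:=m(X_s+\eta u,X_s-\eta u,0)-m_0X_s=\eta u\,\psi\Big(\frac{a-s}\eta\Big).\tag{19}$$

The second equality follows from homogeneity; both sides vanish where $u=0$. By Tonelli's theorem and Lemma 6,

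$$\int_{\mathbb R}\|Z_s\|^p\,ds=\eta^{p+1}\|\psi\|_p^p\|u\|^p\le K\eta^{p+1}.\tag{20}$$

Let $o=(u+\sigma u)/3$ and $\lambda=h/12$. For $|s|\le3\Lambda$, the points

$$o,\qquad o+\lambda(X_s\pm\eta u),\qquad o+\lambda m_0X_s$$

have the form $o+\lambda_1u+\lambda_2\sigma u$ with $|\lambda_1|,|\lambda_2|\le1/6$. They therefore lie in the triangle with vertices $0$, $u$, $\sigma u$. Their norms are at most $1$, and by Lemma 7 their defects are at most $K\delta^c$.

By Lemma 7 again, the $p$-mean of the first three points belongs to $\mathcal C$ and has defect at most $K\delta^c$. Its norm is at most $3$, and it differs from the fourth point by $\lambda Z_s$. Thus Lemma 8 provides $c_1=c_1(p)\in(0,1]$ such that

$$\|\sigma Z_s-Z_s\|\le h\|Z_s\|+K\delta^{c_1}/h,\qquad|s|\le3\Lambda.\tag{21}$$

We now fix $\Lambda$ by the requirement

$$h^2\eta^2=\delta^{c_1}.\tag{22}$$

Then $\Lambda$ is a constant multiple of a positive power of $\ell$, so the earlier conditions on $\Lambda$ hold for large $\ell$. Also $\delta\le h$, and (17) gives $\|v\|\le3$.

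*Step 2: the ratio $a$ changes slowly.* Put

$$\Sigma=\{u\ne0,\ 0\le a\le2\Lambda\},\qquad\theta=\min\{1,|\sigma a-a|/\eta\}.$$

On $\Sigma$ we have $\sigma u=(1+ha)u$, and so

$$\eta u\Big[\psi\Big(\frac{\sigma a-s}\eta\Big)-\psi\Big(\frac{a-s}\eta\Big)\Big]=\sigma Z_s-Z_s-\frac{ha}{1+ha}\,\sigma Z_s.\tag{23}$$

By (21) and (22), the $L_p(\Sigma)$ norm of the right side is at most $3h\Lambda\|Z_s\|+Kh\eta^2$ for $|s|\le3\Lambda$.

Integrate the $p$th power of the absolute value of (23) over $\Sigma$ and over $|s|\le3\Lambda$. On the left, substitute $y=(a-s)/\eta$. Since $\eta\rho_p\le\Lambda$, the range of $y$ contains $[-\rho_p,\rho_p]$. From (11) and (20), we obtain

$$c\,\eta^{p+1}\int_\Sigma|u|^p\theta^p\le K(h\Lambda)^p\eta^{p+1}+K\Lambda h^p\eta^{2p}.$$

Dividing by $\eta^{p+1}$ and then using Hölder's inequality gives

$$\int_\Sigma|u|^p\theta^p\le K(h\Lambda)^p,\qquad\int_\Sigma|u|^p\theta\le Kh\Lambda.\tag{24}$$

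*Step 3: the function $|u|^p$ changes slowly.* Let $W=|\sigma u|^p-|u|^p$, so that $\int W=0$. The function

$$G(y)=\max\{0,\min\{y,2\Lambda-y\}\}$$

is 1-Lipschitz, takes values in $[0,\Lambda]$, and vanishes outside $(0,2\Lambda)$. In particular, $|G(\sigma a)-G(a)|\le\eta\theta+\Lambda\theta^p$. By shift invariance,

$$\int_\Sigma|u|^pG(a)=\int|\sigma u|^pG(\sigma a)\ge\int_\Sigma|\sigma u|^pG(\sigma a).$$

Since $|\sigma u|\le2|u|$ on $\Sigma$, it follows from (24) and (18) that

$$\begin{aligned}\int_\Sigma WG(a)&\le\int_\Sigma|\sigma u|^p\big(G(a)-G(\sigma a)\big)\\&\le K\big(\eta h\Lambda+\Lambda(h\Lambda)^p\big)\le Kh\Lambda^{-2}.\end{aligned}\tag{25}$$

Note that $W\ge0$ on $\Sigma$, and that $W=0$ where $u=v=0$. We bound $W$ from above on three sets that cover the remaining points.

- Where $|v|>\Lambda|u|$, we have $W\le ph|v|(|u|+h|v|)^{p-1}\le Kh\Lambda^{1-p}|v|^p$.
- Where $u\ne0$ and $-\Lambda\le a\le1/\Lambda$, we have $W\le Kh\Lambda^{-1}|u|^p$.
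- Where $1/\Lambda<a\le\Lambda$, we have $W\le\Lambda WG(a)$.

Combining these bounds with (25), we get

$$\int|W|=2\int\max\{W,0\}\le Kh\Lambda^{-\alpha}.\tag{26}$$

*Step 4: the displacement.* Put $P(y)=|y|^p\operatorname{sgn}y$. Where $u\,\sigma u\ge0$, we have $|P(\sigma u)-P(u)|=|W|$. Elsewhere,

$$|P(\sigma u)-P(u)|=|\sigma u|^p+|u|^p\le h^p|v|^p.$$

Thus (26) and (18) give $\int|P(\sigma u)-P(u)|\le Kh\Lambda^{-\alpha}$. For real $y,y'$, we have $|y-y'|^p\le2^{p-1}|P(y)-P(y')|$. Telescoping therefore yields

$$\|\sigma_{kh}u-u\|^p\le K\Lambda^{-\alpha}\quad\text{for all integers }0\le k\le1/h.$$

By (17), we conclude that $\|S(s)u-u\|\le K\ell^{-c}$ for every $s\in[0,1]$. The function $t\mapsto\|S(t+s)x-S(t)x\|$ is nonincreasing, so its value at $\ell$ is at most its $L_p$ average over $[0,\ell]$. Consequently,

$$\epsilon:=\sup_{0\le s\le1}\|S(\ell+s)x-S(\ell)x\|\le K\ell^{-c}.\tag{27}$$

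*Step 5: the residual.* Put $y=S(\ell)x$, $\bar y=Q(y-Ay)$, and $w(s)=S(s)y$. Lemma 2 gives

$$r(y)^p=\|y-\bar y\|^p\le\langle Ay,j(y-\bar y)\rangle.$$

Lemma 3(i) gives $\langle w'+Aw,j(w-\bar y)\rangle\le0$ almost everywhere. Since $\|w(s)-y\|\le\epsilon$ on $[0,1]$, we deduce from (8) that

$$\begin{aligned}r(y)^p&\le\int_0^1\langle Aw,j(w-\bar y)\rangle\,ds+K\epsilon^\alpha\\&\le\frac{\|y-\bar y\|^p-\|w(1)-\bar y\|^p}p+K\epsilon^\alpha\le K\epsilon^\alpha.\end{aligned}$$

Together with (27), this proves (16).

Finally, apply Lemma 4(ii) to $S(1)$ on $\{y\in C:\|y\|\le1\}$. The sequence $\{S(n)x\}$ has a weak limit $x^*$, and (27) shows that $S(t)x\rightharpoonup x^*$. By Lemma 4(i), $S(s)x^*=x^*$ for $0\le s\le1$. Hence $x^*\in VI(C,A)$. □

The principal result follows by comparing (15) with the semigroup, in the manner of the theory of almost-orbits [21].

**Theorem 10.** *Let $1<p<\infty$, $p\ne2$, and assume (H). Let $\{x_n\}$ satisfy (15), with $\sum\gamma_n=\infty$.*

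(i) *If $\sum\gamma_n^2<\infty$ and $\sum\gamma_n\beta_n<\infty$, then $\{x_n\}$ converges weakly to a point of $VI(C,A)$, and $r(x_n)\to0$.*

(ii) *If $\{x_n\}$ is bounded, $\gamma_n\to0$, and $\beta_n\to0$, then $r(x_n)\to0$.*

(iii) *If $\beta_n=0$ and $\gamma_n=L^{-1}(n+1)^{-3/4}$, then, for every $z\in VI(C,A)$,*

$$r(x_n)\le K\Big(\|x_0-z\|+\frac{\|Az\|}L\Big)n^{-\kappa/4},\quad n\ge1,\tag{28}$$

*where $\kappa$ is as in Theorem 9 and $K$ depends only on $p$.*

*Proof.* By Lemma 2,

$$x_{n+1}=R_{\gamma_n}(x_n+d_n),\qquad d_n=\gamma_n(Ax_{n+1}-Ax_n-e_n).$$

Since $\|x_{n+1}-x_n\|\le\gamma_n(1+\beta_n)\|Ax_n\|$, we have

$$\|d_n\|\le\epsilon_n\|Ax_n\|,\qquad\epsilon_n:=\gamma_n\beta_n+L\gamma_n^2(1+\beta_n).$$

Fix $z\in VI(C,A)$, and put $D_n=\|x_n-z\|+\|Az\|/L$. Then $\|Ax_n\|\le LD_n$. As $R_{\gamma_n}z=z$, we obtain

$$D_{n+1}\le(1+L\epsilon_n)D_n.\tag{29}$$

Hence $D:=\sup_nD_n$ is finite in all three cases.

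Write $t_n=\sum_{i<n}\gamma_i$. Nonexpansiveness of the resolvents and Lemma 3(ii) give, for $k<n$,

$$\|x_n-S(t_n-t_k)x_k\|\le\omega_{k,n}:=LD\Big[\Big(\sum_{i=k}^{n-1}\gamma_i^2\Big)^{1/2}+\sum_{i=k}^{n-1}\epsilon_i\Big].\tag{30}$$

Therefore, by Theorem 9,

$$r(x_n)\le KD\big(L(t_n-t_k)\big)^{-\kappa}+3\omega_{k,n}.\tag{31}$$

(i) Here $\omega_k:=\sup_n\omega_{k,n}\to0$. Letting $n\to\infty$ and then $k\to\infty$ in (31) shows that $r(x_n)\to0$. Let $z_k\in VI(C,A)$ be the weak limit of $S(t)x_k$. By (30), every weak cluster point $x^*$ of $\{x_n\}$ satisfies $\|x^*-z_k\|\le\omega_k$. Thus $x^*=\lim_kz_k$. The bounded sequence $\{x_n\}$ therefore has just one weak cluster point, and it lies in the closed set $VI(C,A)$.

(ii) Fix $\ell>0$. For large $n$, choose $k$ with $\ell\le t_n-t_k\le\ell+1$. Then $k\to\infty$ and $\omega_{k,n}\to0$ as $n\to\infty$. By (31), $\limsup_nr(x_n)\le KD(L\ell)^{-\kappa}$, and $\ell$ is arbitrary.

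(iii) Inequality (29) gives $D\le KD_0$. For $k=\lfloor n/2\rfloor$, we have $L(t_n-t_k)\ge n^{1/4}/2$ and $\omega_{k,n}\le KDn^{-1/4}$. Now (28) follows from (31). □

Combining Theorem 10 with the rotation example gives an exact dichotomy.

**Corollary 11.** *Let $E$ be a real $L_p$ space of dimension at least two, $1<p<\infty$. Let $\gamma_n>0$, $\sum\gamma_n=\infty$, and $\sum\gamma_n^2<\infty$. Then (5) converges weakly to a solution for every problem satisfying (H) and every $x_0\in C$ if and only if $p\ne2$.*

*Proof.* For $p\ne2$, apply Theorem 10. For $p=2$, take $C=E$, and let $A$ be a right-angle rotation on a plane and zero on its orthogonal complement. Start at a nonzero point of that plane. □

Taking $A=I-T$ gives convergence of the Mann iteration.

**Corollary 12.** *Let $1<p<\infty$, $p\ne2$, and let $C$ be a closed convex sunny nonexpansive retract of $E$. Let $T:C\to C$ be a Lipschitz pseudocontraction with $F(T)\ne\emptyset$. If $\gamma_n\in(0,1]$, $\sum\gamma_n=\infty$, and $\sum\gamma_n^2<\infty$, then the sequence*

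$$x_0\in C,\qquad x_{n+1}=(1-\gamma_n)x_n+\gamma_nTx_n\tag{32}$$

*converges weakly to a fixed point of $T$. If $C$ is compact, the convergence is strong.*

*Proof.* With $A=I-T$, (32) is (5). Taking $x=Tz$ in (4) shows that $VI(C,A)\subseteq F(T)$, and the reverse inclusion is clear. On a compact set, weak convergence implies strong convergence. □

The common solution problem of [5] can now be treated without assuming (3) for $A$.

**Corollary 13.** *Let $1<p<\infty$, $p\ne2$, and assume (H). Let $T_1,\dots,T_N:C\to C$ be strict pseudocontractions such that $\mathcal F:=VI(C,A)\cap\bigcap_iF(T_i)\ne\emptyset$. If $\gamma_n>0$, $\sum\gamma_n=\infty$, and $\sum\gamma_n^2<\infty$, then the sequence*

$$x_0\in C,\qquad x_{n+1}=Q\Big(x_n-\gamma_n\Big[Ax_n+\sum_{i=1}^N(x_n-T_ix_n)\Big]\Big)\tag{33}$$

*converges weakly to a point of $\mathcal F$.*

*Proof.* The mapping $\tilde A=A+\sum_i(I-T_i)$ is Lipschitz and accretive, and $\mathcal F\subseteq VI(C,\tilde A)$. For $w\in VI(C,\tilde A)$ and $z\in\mathcal F$,

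$$0\ge\langle Aw,j(w-z)\rangle+\sum_i\langle w-T_iw,j(w-z)\rangle.$$

The first term is at least $\langle Az,j(w-z)\rangle\ge0$. By (3), the $i$th summand is positive unless $T_iw=w$. Hence $w\in\bigcap_iF(T_i)$, so $\tilde Aw=Aw$ and $w\in\mathcal F$. Apply Theorem 10 to $\tilde A$. □

Our last theorem shows that a restriction on the steps is needed. It also shows that Lipschitz accretive mappings on $\ell_p$ need not satisfy (3).

**Theorem 14.** *For every $1<p<\infty$, there is a bounded linear accretive operator $A$ on $C=E=\ell_p(\mathbb Z)$ such that, for every constant step $\gamma>0$, the sequence (5) is unbounded for some $x_0$. The same happens for some steps with $\gamma_n\to0$ and $\sum\gamma_n=\infty$.*

*Proof.* Let $(Ux)_t=x_{t+1}$. For $0<\epsilon\le1/8$, put $\lambda=1-\epsilon$ and

$$\Delta_i=4^{-i}\Big(I-\frac{U^{2^i}+U^{-2^i}}2\Big),\qquad A=\epsilon(U-U^{-1})+\Delta_0-\epsilon\sum_{i\ge1}\lambda^{i-1}\Delta_i.\tag{34}$$

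We first show that $A$ is accretive when $\epsilon$ is small.

Write $y^{\langle s\rangle}=|y|^s\operatorname{sgn}y$, set $c_p=2/(pp')$, and define

$$H(\xi,\zeta)=\frac{\xi^2}{p'}+\frac{\zeta^2}p-\xi^{\langle2/p'\rangle}\zeta^{\langle2/p\rangle},\qquad\Psi(\xi,\zeta)=|\xi-\zeta|^{3/2}\,|\xi^{\langle1/2\rangle}-\zeta^{\langle1/2\rangle}|.$$

Both functions are continuous, even, and homogeneous of degree two. The function $\Psi$ vanishes only on the diagonal, and $\Psi\le\sqrt2(\xi-\zeta)^2$. As $y\to0$, we have $H(1,1+y)=c_py^2+O(|y|^3)$ and $\Psi(1,1+y)\sim|y|^{5/2}/2$. Compactness of the unit circle now gives the first of the inequalities

$$|H(\xi,\zeta)-c_p(\xi-\zeta)^2|\le K\Psi(\xi,\zeta),\qquad H(\xi,\zeta)+H(\zeta,\xi)\ge2c_p(\xi-\zeta)^2.\tag{35}$$

The second is the scalar Stroock–Varopoulos inequality. It follows by applying the Cauchy–Schwarz inequality to the integral of $|y|^{p/2-1}$ between $\xi^{\langle2/p\rangle}$ and $\zeta^{\langle2/p\rangle}$.

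We also need

$$\Psi(\xi,y)+\Psi(y,\zeta)\le\tfrac38\Psi(\xi,\zeta)+K(\xi-2y+\zeta)^2.\tag{36}$$

If $|\xi-2y+\zeta|\le|\xi-\zeta|/50$, then $y$ lies between $\xi$ and $\zeta$, and the left side is at most $(0.51)^{3/2}\Psi(\xi,\zeta)\le\frac38\Psi(\xi,\zeta)$. Otherwise, $|\xi-y|$ and $|y-\zeta|$ are at most $26|\xi-2y+\zeta|$. This proves (36).

Given $x\in\ell_p(\mathbb Z)$, put $\xi_t=x_t^{\langle p/2\rangle}$ and

$$a_i=4^{-i}\sum_t(\xi_{t+2^i}-\xi_t)^2,\qquad b_i=4^{-i}\sum_t\Psi(\xi_t,\xi_{t+2^i}).$$

The parallelogram identity gives

$$a_i-a_{i+1}=4^{-i-1}\sum_t(\xi_t-2\xi_{t+2^i}+\xi_{t+2^{i+1}})^2\ge0.$$

Summing (36), we get $b_i\le\frac34b_{i+1}+K(a_i-a_{i+1})$. Since $\{b_i\}$ is bounded and $3/(4\lambda)\le6/7$, it follows that

$$\sum_{i\ge0}\lambda^ib_i\le K\Gamma,\qquad\Gamma:=\sum_{i\ge0}\lambda^i(a_i-a_{i+1})=a_0-\epsilon\sum_{i\ge1}\lambda^{i-1}a_i,\tag{37}$$

with $K$ independent of $\epsilon$.

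For every integer $n$, we have $\langle x-U^nx,j(x)\rangle=\sum_tH(\xi_t,\xi_{t+n})$. Hence, by (35),

$$c_pa_i\le\langle\Delta_ix,j(x)\rangle\le c_pa_i+Kb_i,\qquad|\langle(U-U^{-1})x,j(x)\rangle|\le Kb_0.$$

From (34) and (37), we obtain $\langle Ax,j(x)\rangle\ge(c_p-K\epsilon)\Gamma$. Fix $\epsilon$ so small that $K\epsilon\le c_p$. Then $A$ is accretive.

The operator $A$ is a convolution with a summable kernel. Its symbol $\hat A$ satisfies $\operatorname{Im}\hat A(\vartheta)=2\epsilon\sin\vartheta$. By dominated convergence,

$$\frac{\operatorname{Re}\hat A(\vartheta)}{\vartheta^2}=\frac{1-\cos\vartheta}{\vartheta^2}-\epsilon\sum_{i\ge1}\lambda^{i-1}\frac{1-\cos(2^i\vartheta)}{4^i\vartheta^2}\longrightarrow0\quad(\vartheta\to0).$$

Thus, for each $\gamma>0$ and all sufficiently small $\vartheta\ne0$,

$$|1-\gamma\hat A(\vartheta)|^2=1+4\gamma^2\epsilon^2\vartheta^2+o(\vartheta^2)>1.\tag{38}$$

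Testing on truncated exponentials shows that the norm of such a convolution on complex $\ell_p$ is at least the supremum of the modulus of its symbol. So the powers of $I-\gamma A$ are unbounded, also on real $\ell_p$. The uniform boundedness principle supplies $x_0$.

For the last assertion, let the $k$th block of steps consist of at least $k$ copies of $1/k$. The product over the earlier blocks has a continuous symbol equal to $1$ at $\vartheta=0$. By (38), the $k$th block can be made so long that the whole product has norm greater than $k$. Apply the uniform boundedness principle again. □

*Remark 15.* Theorem 10 covers (6) with $\gamma$ replaced by $\gamma_n$: take $e_n=Ay_n-Ax_n$ and $\beta_n=L\gamma_n$. We make no assertion about (6) with a constant step, and we have not tried to optimize $\kappa$.

*Remark 16.* The retraction hypothesis in Corollary 12 cannot be omitted. The span of $\cos$ and $\sin$ in $L_p(0,2\pi)$ is a Euclidean plane, and its unit disc carries the example of [3]. Real scalars are also necessary, as multiplication by $i$ on complex $L_p$ shows. Theorem 9 does not extend to all $m$-accretive operators, as the translation group on the circle shows.

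*Remark 17.* For real $L_p$ with $1<p<\infty$, $p\ne2$, Theorem 10 and Corollary 13 dispense with the inverse strong accretivity of $A$ required in [4, 5], and with the weak continuity of the duality mapping required in [5]. In exchange, the steps tend to zero, and the convergence is weak rather than strong as in [5]. Theorem 9 is a nonlinear and quantitative counterpart of the bounded-generator case of [12], with constants independent of the dimension.
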